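# Polynomially Many Particles Suffice for Cladewise Poset Sequential Monte Carlo on Coalescent-Generated Alignments with at Least $n\log n$ Sites

Claude

*Autonomous unpublished manuscript*

*Abstract.*—PosetSMC builds phylogenetic trees by merging subtrees, and it is consistent on each fixed data set as the number of particles $K$ grows. This does not say how $K$ must grow with the number of taxa $n$ and the number of sites $L$. We modify the algorithm so that a subtree competes only with subtrees that have the same leaves and height, and we prove that consistency then holds uniformly in the size of the problem. Suppose that the tree comes from Kingman's coalescent, that the sequences evolve under a fixed reversible model with positive substitution rates, and that inference uses this same model. Then the mean relative error of the marginal likelihood and the mean error of bounded posterior expectations tend to zero uniformly over $n\log n\le L\le K^{1/c}$, for a constant $c$. The running time is polynomial in $L$ and $K$. In contrast, the original algorithm with its basic proposal and extension fails on four taxa when $K$ grows subexponentially in $L$. Our exponent $c$ is very large, so the result concerns complexity and is not a practical rule for choosing $K$. [Bayesian inference; coalescent; marginal likelihood; sequential Monte Carlo.]

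A Monte Carlo method for Bayesian phylogenetics is useful on large data sets only if the effort it needs grows moderately with their size. Bouchard-Côté et al. (2012) introduced PosetSMC, a sequential Monte Carlo (SMC) method whose particles are forests, extending the coalescent samplers of Teh et al. (2008). Their main result, Proposition 4, states that the estimates of the marginal likelihood and of posterior expectations converge as $K\to\infty$. It assumes a connected acyclic Hasse diagram and a positive bounded extension of the target density to forests. The data set is held fixed.

Later work has weakened these assumptions. Wang et al. (2015) removed acyclicity, and boundedness can be avoided through the general theory of Douc and Moulines (2008). Dinh et al. (2018) proved consistency, with large-particle bounds on the effective sample size, for a sampler that adds one taxon at a time. These results are also limits on a fixed data set. General finite-sample bounds are available in terms of divergences between the intermediate targets and the true posterior (Golowich et al. 2026), but they leave open how to make those divergences small for trees. Markov chain Monte Carlo can be exponentially slow on mixture data (Mossel and Vigoda 2006), and it is fast for sufficiently long sequences from one tree with sufficiently short branches (Štefankovič and Vigoda 2011).

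In this paper we make the two limits of Proposition 4 uniform, with polynomially many particles, for a modified sampler. The setting is that of the main simulations of Bouchard-Côté et al.: a coalescent prior, a reversible substitution model with known parameters, and data drawn from the model. We require $L\ge n\log n$. We do not require a low substitution rate, so repeated substitutions at a site may be common. Nor do we require the data to resolve the topology. We know of no published polynomial-time guarantee for the posterior or the marginal likelihood in this setting.

The argument rests on one observation. Once the leaves and height of a subtree are fixed, the rest of the alignment depends on it only through the sequence at its root. If subtrees are resampled separately, the number of particles is therefore governed by how much the subtree helps to predict that sequence from its own leaves. We show that $O(\log L)$ bits of information about the subtree are enough.

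Several ingredients are borrowed. Merging independent particle populations is the idea of divide-and-conquer SMC (Lindsten et al. 2017; Kuntz et al. 2024), where the decomposition is fixed in advance. Here it is the unknown topology, and we sum over it using a list of clades, as in the dynamic program of Bryant and Steel (2001). Our error bound uses truncation of likelihood ratios, as in Chatterjee and Diaconis (2018), and a telescoping bound on absolute deviations, as in Golowich et al. (2026).

We fix notation in the next section and then describe the algorithm. The results are stated under Theoretical Guarantees. The Examples section gives the lower bound for the original algorithm and treats the coalescent prior. The remaining proofs are in two appendices.

## Background and Notation

Let $X$ be an ordered set of $n\ge2$ leaves, and put $R=n-1$. Let $\mathcal T$ be the space of rooted binary ultrametric $X$-trees. We write $h_v$ for the height of node $v$, and $dt$ for summation over topologies together with integration over internal heights. Products over $v$ run over internal nodes. The prior density is $p$. For the coalescent (Kingman 1982),

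$$p(t)=\exp\Big(-\int_0^\infty \frac{y(h)(y(h)+1)}2\,dh\Big),\tag{1}$$

where $y(h)$ is the number of nodes of $t$ above height $h$.

The data $\mathcal Y$ are an alignment of $L$ sites, and $\mathcal Y(U)$ denotes the rows indexed by $U\subseteq X$. For a tree $\tau$ with leaf set $U$, let $\mathcal L(\tau)$ be the probability of $\mathcal Y(U)$ on $\tau$. Let $m(\sigma\mid\tau)$ be the conditional probability, given $\mathcal Y(U)$, that the root of $\tau$ carries the sequence $\sigma$.

The unnormalized posterior $\pi$ has density $\gamma=p\mathcal L$. Its mass $\|\pi\|$ is the marginal likelihood, and $\bar\pi=\pi/\|\pi\|$. We normalize the zero measure to zero. Running times count real arithmetic operations, elementary functions and uniform random draws.

## Poset SMC on Clades

### Overview

The algorithm takes three inputs besides $K$:

- a grid of heights $\{\delta,2\delta,\dots,J\delta\}$;
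- a list $\mathcal C$ of subsets of $X$, which contains $X$ and the singletons and may depend on the data;
- a positive function $f$ on the grid.

A *grid tree* is a tree on a subset of $X$ with internal heights in the grid and positive branch lengths. We write $\lceil t\rceil$ for $t$ with its heights rounded up to multiples of $\delta$. We call $t$ *covered* if $\lceil t\rceil$ is a grid tree and all its clades are in $\mathcal C$.

A *dated clade* is a pair $a=(U,h)$, where either $|U|\ge2$ and $h$ is in the grid, or $|U|=1$ and $h=0$. Dated clades form a poset, with $(U',h')\prec(U,h)$ when $U'\subsetneq U$ and $h'<h$. Let $\mathcal T_a$ be the finite set of grid trees with leaf set $U$, root height $h$ and all clades in $\mathcal C$. The role of the extension is played by

$$\gamma_*(\tau)=\mathcal L(\tau)\prod_v f(h_v).$$

PosetSMC keeps $K$ forests. We instead keep $K$ trees for each dated clade, and we allow any two trees with disjoint leaves to be combined.

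### Algorithm Description

For each dated clade $a=(U,h)$ with $U\in\mathcal C$, we construct a measure $\hat\pi_a$ on $\mathcal T_a$. For a leaf, $\hat\pi_a=\gamma_*$. The others are processed in order of increasing height, using independent random numbers for each, in two steps.

*Merge.* Suppose $\tau\in\mathcal T_a$ has root subtrees $\tau_l\in\mathcal T_{a_l}$ and $\tau_r\in\mathcal T_{a_r}$. Set

$$\tilde\pi_a(\tau)=\hat\pi_{a_l}(\tau_l)\,\hat\pi_{a_r}(\tau_r)\,\frac{\gamma_*(\tau)}{\gamma_*(\tau_l)\gamma_*(\tau_r)}.\tag{2}$$

Only pairs of stored particles contribute. Each pair costs one step of the peeling recursion (Felsenstein 1981).

*Resample.* Draw $K$ independent trees from the normalization of $\tilde\pi_a$, and give each the mass $\|\tilde\pi_a\|/K$. This defines $\hat\pi_a$, which is zero if $\tilde\pi_a=0$.

The output is a measure $\pi_K$ on $\mathcal T$ with two parts.

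1. For each particle $\tau$ of each dated clade $a=(X,h)$, lower every internal node by an independent uniform amount in $[0,\delta)$. Give the resulting tree $t$ the mass
$$\frac{\|\tilde\pi_a\|}{K}\,\frac{\delta^R\gamma(t)}{\gamma_*(\tau)}.$$
2. Draw $K$ trees from the prior, and give each one that is not covered the mass $\mathcal L(t)/K$.

We estimate $\|\pi\|$ by $\|\pi_K\|$ and $\bar\pi(\phi)$ by $\bar\pi_K(\phi)$.

Our *default parameters* are $\delta=L^{-6}$, $J=L^7$ and $f(h)=(1+nh/2)^{-2}$, with the following list, which depends on a constant $c_0$. Let $D_{ij}$ be the number of sites at which leaves $i$ and $j$ differ. Let $\mathcal P_x$ be the partition of $X$ into connected components of the graph $\{ij:D_{ij}<x\}$. For each leaf $i$ and integers $0\le x,r\le L$, consider the blocks of $\mathcal P_x$ that meet the ball $\{j:D_{ij}\le r\}$. If there are at most $c_0\log L$ such blocks, add all their nonempty unions to $\mathcal C$.

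## Theoretical Guarantees

We begin with the model.

**Assumption 1** The prior density is positive. The sites evolve independently under a stationary reversible Markov chain on a finite alphabet of at least two letters. Its rate matrix has positive off-diagonal entries.

This includes the Jukes–Cantor, Kimura and general time-reversible models. We write $\nu$ for the largest rate of leaving a state. Our first result is that the modified algorithm keeps the guarantee of the original one on every data set.

**Proposition 2** Under Assumption 1, fix the data and the inputs, and suppose $\pi(|\phi|)<\infty$. Then $\pi_K(\phi)$ is unbiased for $\pi(\phi)$ and converges to it in mean as $K\to\infty$. In particular, $\|\pi_K\|\to\|\pi\|$ and $\bar\pi_K(\phi)\to\bar\pi(\phi)$ in probability.

For a quantitative bound we add two conditions.

**Assumption 3** The data are drawn from the model: a tree $T$ is drawn from the prior, and $\mathcal Y$ evolves on $T$.

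**Assumption 4** There is a number $A$ such that $p(t)\le A\prod_{v\in\lceil t\rceil}f(h_v)$ whenever $\lceil t\rceil$ is a grid tree.

The price of replacing the prior by this product is

$$\Theta=A\delta^R\sum_\tau\prod_{v\in\tau}f(h_v),$$

where the sum is over all grid trees on $X$.

Let $\mathbb P'$ be the law under which $T$ is drawn from the prior and the sequences evolve on $\lceil T\rceil$. For a node $v$ of $\lceil T\rceil$, let $a(v)$ be its dated clade, $\tau_v$ its subtree and $\sigma_v$ its sequence. A *predictor* for $a=(U,h)$ is a subprobability distribution $Q_a$ on sequences that depends on the data only through $\mathcal Y(U)$. Predictors appear only in the analysis.

**Proposition 5** Let Assumptions 1, 3 and 4 hold. Choose any predictors and any $M\ge1$. Let $\mathcal G$ be the event that $T$ is covered and

$$m(\sigma_v\mid\tau_v)\le M\,Q_{a(v)}(\sigma_v)\quad\text{for every internal node }v.\tag{3}$$

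Then for every test function with $|\phi|\le1$, which may depend on the data,

$$\mathbb E\,\frac{|\pi_K(\phi)-\pi(\phi)|}{\|\pi\|}\le n\Theta\sqrt{M/K}+2\,\mathbb P'(\mathcal G^c)+8\nu nL\delta.\tag{4}$$

The expectation is over the data and the algorithm. Moreover, $\mathbb E|\bar\pi_K(\phi)-\bar\pi(\phi)|$ is at most twice the right side.

Condition (3) concerns one node at a time, and the factors $M$ are not multiplied along the tree. For the coalescent, we show that a polynomial $M$ suffices. This gives our main result.

**Theorem 6** Let the prior be the coalescent, let Assumptions 1 and 3 hold, and let $L\ge n\log n$. There are constants $c_0$ and $c$, depending only on the rate matrix, such that the algorithm with default parameters has the following properties.

(a) It uses at most $L^cK^2$ operations on every data set.

(b) As $K\to\infty$,

$$\sup\,\mathbb E\left|\frac{\|\pi_K\|}{\|\pi\|}-1\right|\longrightarrow0,\qquad \sup\,\mathbb E\,\big|\bar\pi_K(\phi)-\bar\pi(\phi)\big|\longrightarrow0.$$

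The suprema are over all $n\ge2$ and $L$ with $n\log n\le L\le K^{1/c}$, and over all test functions with $|\phi|\le1$, which may depend on the data.

Thus, on such data, $K=\lceil L^c\rceil$ particles give the marginal likelihood within a factor $1+o(1)$ with probability $1-o(1)$ as $L\to\infty$. Since $\phi$ may depend on the data, the mean total variation distance between the posterior and the law of a tree drawn from the output also tends to zero.

Propositions 2 and 5 are proved in Appendix 1, and Theorem 6 in Appendix 2.

## Examples

### Resampling Whole Forests

The analog of Theorem 6 is false for the basic version of PosetSMC, which uses the PriorPrior proposal and the natural forest extension. That version merges a uniformly chosen pair of trees after a coalescent waiting time. It gives the new forest the weight $\mathcal L(\tau)/(\mathcal L(\tau_l)\mathcal L(\tau_r))$, where $\tau$ is the merged tree, and then resamples forests.

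**Proposition 7** Take $n=4$, the coalescent prior and the Jukes–Cantor model, under Assumption 3. Let $\phi$ be the indicator of the topology $((1,2),(3,4))$. If $L,K\to\infty$ with $\log K=o(L)$, the mean absolute error of the basic PosetSMC estimate of $\bar\pi(\phi)$ has a positive lower limit.

*Proof.* Let $I_2(h)$ be the mutual information per site between two leaves joined at height $h$. It is strictly decreasing. Let $I_3(h,h')$ be the mutual information between that pair and a third leaf joined at height $h'>h$. The second and third leaves are dependent given the first, so $I_3(h,h')>I_2(h')$.

Consider trees that join $1,2$ at $h_1$, join $3,4$ at $h_2>h_1$, and have their root at $h_3$. By continuity, those with $I_3(h_1,h_3)>I_2(h_2)$ have prior probability $\alpha>0$. Fix one as the generating tree. The following statements hold with probability tending to one.

Call $L^{-1}$ times the log weight the *score* of a merge. Let $\hat P$ be the empirical law of two leaves, and let $P_h$ be their model law if joined at height $h$. The score of joining them at $h$ is

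$$\mathrm{KL}(\hat P\,\|\,\text{uniform})-\mathrm{KL}(\hat P\,\|\,P_h).$$

Fix a small $\eta>0$. By the law of large numbers and Pinsker's inequality, there is $\epsilon>0$ such that every first merge scores at most $I_2(h_1)-2\epsilon$, unless it joins $1,2$ within $\eta$ of $h_1$. Since $K\to\infty$, some proposal scores at least $I_2(h_1)-\epsilon$. The probability that any of the low-scoring merges is resampled is then at most $K^2e^{-\epsilon L}\to0$.

At the second step, joining $3,4$ scores at most $I_2(h_2)+o(1)$. Some particle joins leaf $3$ to the pair $1,2$ within $\eta$ of $h_3$. For small $\eta$, its score exceeds $I_2(h_2)$ by a positive constant. The same resampling bound shows that no forest with the clade $\{3,4\}$ survives, so the estimate is zero.

The algorithm is independent of $T$ given the data. Its mean error is therefore at least

$$\mathbb E\big[\bar\pi(\phi)\,1\{\text{estimate}=0\}\big]=\mathbb P(\phi(T)=1,\ \text{estimate}=0)\ge\alpha-o(1).\qquad\square$$

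### Extensions

The density (1) is not a product over nodes. Our default $f$ is proportional to the density of the independent node heights of a critical birth–death tree (Aldous and Popovic 2005; Lambert and Stadler 2013). The comparison costs only a factor of order $\sqrt n$.

**Proposition 8** For the coalescent prior, the default $f$ and $\delta\le n^{-2}$, Assumption 4 holds with $\Theta\le4\sqrt n$.

*Proof.* Put $\rho(h)=2/(h+2/n)$, so that $\prod_vf(h_v)=\exp(-\int\rho y\,dh)$. For integers $y\ge0$, the quantity $\rho y-y(y+1)/2$ is at most $(\rho-\frac12)^2/2$, and it is nonpositive when $\rho\le1$. Also,

$$\int_{\rho>1}\tfrac12(\rho-\tfrac12)^2\,dh=\int_{2/n}^2\Big(\frac2{x^2}-\frac1x+\frac18\Big)dx\le n-\tfrac34-\log n.$$

Hence $p(t)\le n^{-1}e^{n-3/4}\prod_{v\in t}f(h_v)$. Since $f(h)\le e^{n\delta}f(h+\delta)$, we may take $A=n^{-1}e^{n+1/4}$.

There are $n!\,R!/2^R$ ranked topologies, $f$ is decreasing, and $\int_0^\infty f=2/n$. Therefore

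$$\Theta\le A\int_{\mathcal T}\prod_vf(h_v)\,dt=A\,\frac{n!}{n^{R}}\le e^{5/4}\sqrt n,$$

using $n!\le e\,n^{n+1/2}e^{-n}$. $\square$

## Discussion

For model-generated coalescent alignments with $L\ge n\log n$, resampling within dated clades turns a limit on each data set into a polynomial-time guarantee. The proof never reconstructs the whole tree. It needs only a short list that contains the true clades and a good prediction of each ancestral sequence. Proposition 5 is not specific to the coalescent, so the same two tasks can be attempted for other priors.

Theorem 6 has several limits. It concerns a modified algorithm, and we have not decided whether resampling whole forests can achieve the same guarantee with a better proposal and extension. It is an average over data from the model, with a known rate matrix and a constant population size. For other data we prove only Proposition 2. Shorter alignments are not treated, because our list may then miss true clades. Finally, the proof gives a very large exponent and a slowly decaying error bound, and it does not give polynomial dependence on the inverse accuracy. We have not tested the algorithm experimentally.

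## Appendix 1

### Proof of Consistency and of the Error Bound

Fix the data for now. For $\tau\in\mathcal T_a$, put $\hat\xi(\tau)=\hat\pi_a(\tau)/\gamma_*(\tau)$ and $\tilde\xi(\tau)=\tilde\pi_a(\tau)/\gamma_*(\tau)$. Equation (2) says that $\tilde\xi(\tau)=\hat\xi(\tau_l)\hat\xi(\tau_r)$.

The variables for a leaf set $U$ use only the random numbers of dated clades inside $U$. Variables for disjoint leaf sets are therefore independent. Resampling is conditionally unbiased, so induction gives $\mathbb E\hat\xi=\mathbb E\tilde\xi=1$.

Let $G$ be a function on $\mathcal T_a$. Given $\tilde\pi_a$, the sum $\sum_\tau(\hat\xi-\tilde\xi)(\tau)G(\tau)$ has mean zero and variance at most $K^{-1}\|\tilde\pi_a\|\,\tilde\pi_a(G^2/\gamma_*^2)$. The Cauchy–Schwarz inequality gives

$$\mathbb E\Big|\sum_{\tau\in\mathcal T_a}(\hat\xi-\tilde\xi)(\tau)G(\tau)\Big|\le\Big(\frac1K\sum_{\tau\in\mathcal T_a}\gamma_*(\tau)\ \sum_{\tau\in\mathcal T_a}\frac{G(\tau)^2}{\gamma_*(\tau)}\Big)^{1/2}.\tag{5}$$

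Next, take a grid tree on $X$ with all clades in $\mathcal C$. At each stage of the algorithm, form the product of $\hat\xi$ over its maximal subtrees whose dated clades have been processed. This product starts at $1$ and ends at $\hat\xi$ of the whole tree.

Processing $a$ changes the product only if $a$ is a node of the tree. In that case write the tree as $o\circ\tau$, where $\tau\in\mathcal T_a$ and $o$ is the part outside $\tau$. The change is $(\hat\xi-\tilde\xi)(\tau)\,\zeta(o)$. Here $\zeta(o)$ is a product over subtrees disjoint from $\tau$ and from one another. It is nonnegative, has mean one, and is independent of $(\hat\pi_a,\tilde\pi_a)$. Hence, for any function $F$ on these full trees $\tau^\circ$,

$$\mathbb E\Big|\sum_{\tau^\circ}(\hat\xi(\tau^\circ)-1)F(\tau^\circ)\Big|\le\sum_a\sum_o\mathbb E\Big|\sum_{\tau\in\mathcal T_a}(\hat\xi-\tilde\xi)(\tau)F(o\circ\tau)\Big|,\tag{6}$$

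where $a$ runs over dated clades other than leaves.

For integrable $\psi$, write $S_K(\psi)=\pi_K(\psi/\gamma)$. Since $\mathbb E\hat\xi=1$, the first part of the output is unbiased for the integral of $\psi$ over covered trees. The second part is unbiased for the rest. As $S_K$ is positive and linear,

$$\mathbb ES_K(\psi)=\int\psi\,dt,\qquad \mathbb E\Big|S_K(\psi)-\int\psi\,dt\Big|\le2\int|\psi|\,dt.\tag{7}$$

The error of $S_K(\psi)$ is a sum of three terms. The first is the sum on the left of (6), with $F(\tau^\circ)=\int_{\lceil t\rceil=\tau^\circ}\psi\,dt$. The second is the error of the prior sample. The third comes from lowering the nodes. Conditioning on the particles shows that the third has mean absolute value at most

$$K^{-1/2}\,\sup_{t\text{ covered}}\frac{\delta^R|\psi(t)|}{\gamma_*(\lceil t\rceil)}\ \sum_{\tau^\circ}\gamma_*(\tau^\circ).\tag{8}$$

*Proof of Proposition 2.* All the sums above are finite. If $|\psi|\le C\min(1,p)$, each of the three terms is therefore $O(K^{-1/2})$ in mean, uniformly over such $\psi$. As $C$ varies, these functions are dense among integrable functions. By (7), convergence in mean extends to $\psi=\phi\gamma$. Taking the ratio with the case $\phi=1$ completes the proof. $\square$

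*Proof of Proposition 5.* For each alignment $Y$, put

$$\psi(t)=\phi(t)\,p(t)\,\mathbb P'(\mathcal Y=Y,\ \mathcal G\mid T=t).$$

The probability of $Y$ is $\|\pi\|$, so the left side of (4) is the sum over $Y$ of the mean absolute errors of $S_K(\phi\gamma)$.

Rounding changes each of fewer than $2n$ branch lengths by at most $\delta$. It therefore changes the law of the alignment by at most $2\nu nL\delta$ in total variation. Thus

$$\sum_Y\int|\phi\gamma-\psi|\,dt\le4\nu nL\delta+\mathbb P'(\mathcal G^c).$$

By (7), replacing $\phi\gamma$ with $\psi$ accounts for the last two terms of (4).

The function $\psi$ vanishes on trees that are not covered, so the prior sample contributes nothing. By Assumption 4, the supremum in (8) is at most $A$. The sum of (8) over $Y$ is therefore at most $\Theta/\sqrt K$.

It remains to bound (6). Fix $a=(U,h)$ and $o$. Split $F(o\circ\tau)=\sum_\sigma F_\sigma(\tau)$ according to the sequence $\sigma$ at the node $a$. Stationarity and the Markov property give

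$$|F_\sigma(\tau)|\le O_\sigma\,\gamma_*(\tau)\,m(\sigma\mid\tau)\,1\{m(\sigma\mid\tau)\le MQ_a(\sigma)\},$$

where

$$O_\sigma=A\delta^R\,\mathbb P\big(Y(X\setminus U)\mid\sigma,o\big)\prod_{v\text{ outside }\tau}f(h_v).$$

Let $g_a(\sigma)=\sum_\tau\gamma_*(\tau)m(\sigma\mid\tau)$, summed over all grid trees with root $a$, whether or not their clades are listed. Let $\|g_a\|=\sum_\sigma g_a(\sigma)$. Both depend on the data only through $Y(U)$. Applying (5) to each $F_\sigma$ bounds the $(a,o)$ term of (6) by

$$\sqrt{M/K}\ \sum_\sigma O_\sigma\sqrt{\|g_a\|\,g_a(\sigma)\,Q_a(\sigma)}.$$

We sum this bound over all $a$ and $o$, listed or not, and over $Y$, in the following order.

1. Summing over $Y(X\setminus U)$ removes the conditional probability from $O_\sigma$.
2. The remaining sum of square roots over $\sigma$ is at most $\|g_a\|$, by the Cauchy–Schwarz inequality.
3. Summing $\|g_a\|$ over $Y(U)$ gives $\sum_\tau\prod_{v\in\tau}f(h_v)$.
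4. Summing over $a$ and $o$ counts each grid tree on $X$ exactly $R$ times.

The result is at most $R\Theta\sqrt{M/K}$. Adding $\Theta/\sqrt K$ proves (4). The last assertion follows from

$$|\bar\pi_K(\phi)-\bar\pi(\phi)|\le\frac{|\pi_K(\phi)-\pi(\phi)|+\big|\|\pi_K\|-\|\pi\|\big|}{\|\pi\|}.\qquad\square$$

## Appendix 2

### Proof of Uniform Consistency

We work under $\mathbb P'$ with the coalescent prior and the default parameters. Constants depend only on the rate matrix, $C$ may change from line to line, and $L$ is large. "With high probability" means with probability tending to one as $L\to\infty$, uniformly over $n\log n\le L$. This range implies $n\le L$ and $(\log L)/L\le2/n$.

Let $d(h)$ be the probability that two leaves joined at height $h$ differ at a site. By reversibility, $d$ is a nonzero, nonnegative combination of finitely many functions $1-e^{-\beta h}$ with $\beta>0$. Since all rates are positive, the transition probabilities over time $\ell$ satisfy $P_\ell(\cdot,\cdot)\ge C^{-1}\min(\ell,1)$. Consequently,

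$$C^{-1}\le\frac{d(h)}{\min(h,1)}\le C,\qquad d'(h)\ge C^{-1}e^{-Ch},\qquad \big|\partial_\ell\log P_\ell(\cdot,\cdot)\big|\le C(1+1/\ell).\tag{9}$$

Index the internal nodes of $T$ by $1,\dots,n-1$ in order of decreasing height. Let $z_k$ be the rounded height of node $k$, with $z_n=0$. Let $h_{ij}$ be the rounded height at which leaves $i$ and $j$ join. The *lineages at height* $h$ are the classes of the relation $h_{ij}\le h$. Put

$$\kappa=\lfloor\sqrt{\log L}\rfloor,\qquad \bar k=\max(k,\kappa).$$

**Lemma 9** Fix an integer $s\ge1$ and a number $\Lambda\ge1$. With high probability, the following hold.

(i) $z_1\le\log\kappa$, and $z_k-z_{k+1}\ge\bar k^{-4}/2$ for all $k<n$.

(ii) $1/(2k)\le z_k+2/n\le7/k$ for $\kappa^{1/3}\le k\le n$.

(iii) If node $k>\kappa$ has an $s$th ancestor, that ancestor has index at least $k^{1/3}$.

(iv) If $2\le k\le k'\le\min(n,\Lambda k)$, each lineage present when there are $k$ lineages has at most $8\Lambda\log L$ descendants when there are $k'$.

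*Proof.* Before rounding, the gaps $z_k-z_{k+1}$ are independent exponential variables with rates $\binom{k+1}2\le k^2$. Thus $z_k$ has mean $2/k-2/n$ and variance $O(k^{-3})$.

The probability that some gap is below $\bar k^{-4}$ is at most $\sum_k\bar k^{-2}\le2/\kappa$. Markov's inequality controls $z_1$, and rounding moves heights by at most $L^{-6}$. This proves (i).

By Chebyshev's inequality, $|z_k+2/n-2/k|\le1/k$ holds before rounding for all powers of two in $[\kappa^{1/3}/2,n]$, except with probability $O(\kappa^{-1/3})$. It also holds for $k=n$. Monotonicity of $z_k$ gives (ii).

Read from the root, the topology is generated by repeatedly splitting a uniformly chosen lineage. Continue this process indefinitely, and label the two daughters of each split left and right. A lineage born at node $j$ is still unsplit after step $k$ with probability $\prod_{i=j+1}^k(1-1/i)=j/k$.

Along a fixed sequence of left and right choices, the ratio of successive indices therefore exceeds $x\ge1$ with conditional probability at most $2/x$. Its conditional moment of order $3/4$ is at most $8$. There are $2^s$ such sequences of length $s$ from each node, so (iii) fails with probability at most

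$$16^s\sum_{j\ge1}\big(j/\max(\kappa,j^3)\big)^{3/4}.$$

This tends to zero by dominated convergence.

Finally, the numbers of descendants in (iv) form a uniform composition of $k'$ into $k$ parts. A given part exceeds an integer $x$ with probability at most $(1-\frac{k-1}{k'-1})^x\le e^{-x/(2\Lambda)}$. A union bound over at most $L^3$ choices proves (iv). $\square$

**Lemma 10** If $c_0$ is large enough, $T$ is covered with high probability.

*Proof.* By Lemma 9(i), $\lceil T\rceil$ is a grid tree. Put $b=3\log L$. Chernoff's bounds show that, with high probability,

$$\tfrac12Ld(h_{ij})-b\le D_{ij}\le2Ld(h_{ij})+b\quad\text{for all }i,j.\tag{10}$$

Write $g(h)=\min(h,1)+1/n$. Let $U$ be a clade of height $h>0$, take $i\in U$, and put $\lambda=Ld(h)$.

The ball about $i$ of radius $r=\min(L,\lfloor2\lambda+b\rfloor)$ contains $U$. Every $j$ in this ball has $Ld(h_{ij})\le4\lambda+4b$. Since $b/L\le6/n$, the ball lies in one lineage at a height $h^+\ge h$ with $g(h^+)\le Cg(h)$.

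If $\lambda<12b$, take $x=0$ and $h^-=0$. Otherwise take $x=\lfloor\lambda/2-b\rfloor$, and define $h^-$ by $Ld(h^-)=\lambda/9$. In both cases (10) shows that $U$ is a union of blocks of $\mathcal P_x$, and that each lineage at height $h^-$ lies inside one block. By (9), $g(h^+)\le C_1g(h^-)$ for a constant $C_1\ge1$.

It now suffices to show that a lineage at $h^+$ contains at most $c_0\log L$ lineages at $h^-$. Let $k$ and $k'$ be the total numbers of lineages at $h^+$ and $h^-$. If $k'\le\kappa$, the claim is immediate.

Otherwise Lemma 9(ii) gives $g(h^-)\le z_{k'-1}+2/n\le14/k'$. Hence $g(h^+)\le14C_1/k'<1$. With $k''=\max(k,\lceil\kappa^{1/3}\rceil)$, we obtain

$$\frac1{2k''}\le z_{k''}+\frac2n\le2g(h^+)\le\frac{28C_1}{k'}.$$

Thus $\kappa<k'\le56C_1k''$, which forces $k''=k$ for large $L$. Lemma 9(iv) with $\Lambda=56C_1$ proves the claim for $c_0=8\Lambda$. $\square$

The next lemma bounds the dependence between the root and distant nodes. Part (a) is the exchange argument of van den Berg (1993).

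**Lemma 11** Consider a tree with root $v$, and let $W$ be a set of its leaves. Let $\omega$ be the states of one site at all nodes, and let $\omega'$ be a conditionally independent copy given $\omega_W$. Let $\mathcal D$ be the connected component of $v$ in the set where $\omega\ne\omega'$, taken to be empty if they agree at $v$.

(a) For any set $B$ of nodes, the laws of $(\omega_v,\omega_B,\omega_W)$ and $(\omega'_v,\omega_B,\omega_W)$ are within $\mathbb P(\mathcal D\cap B\ne\emptyset)$ in total variation.

(b) Let $s$ be even. Suppose that the $s$ nearest ancestors of a node $u$ exist and have heights at most $z$. Suppose also that each has a leaf of $W$ on the side not leading to $u$. Then $\mathcal D$ contains the parent of $u$ with probability at most $2^{s+1}(\nu z)^{s/2}$.

*Proof.* Exchange $\omega$ and $\omega'$ on $\mathcal D$. This is an involution, and it leaves the states on $W$ unchanged. The copies agree at the neighbors of $\mathcal D$, so the product of their transition probabilities is preserved on every edge. The product of their root probabilities is preserved too. The exchange therefore preserves the joint law.

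After the exchange, the first copy has state $\omega'_v$ at the root. It still has states $\omega_B$ on $B$ unless $\mathcal D$ meets $B$. This proves (a).

For (b), join each of the $s$ ancestors to a leaf of $W$ on its other side. These paths share no edge and have length at most $z$. If $\mathcal D$ contains the parent of $u$, the copies disagree at the top of every path and agree at the bottom. One of the two copies then changes state along at least $s/2$ paths. Each copy has the law of the substitution process, so for a given copy and given $s/2$ paths this has probability at most $(\nu z)^{s/2}$. A union bound finishes the proof. $\square$

We now construct the predictors. They are averages over a short list of trees, in the manner of the two-part codes of Barron and Cover (1991).

**Lemma 12** There are predictors and a number $M\le L^C$ for which (3) holds with high probability.

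*Proof.* Divide the sites into two halves, each of size at least $L/3$. From either half, estimate $h_{ij}$ by the point of $[0,\log\kappa]$ at which $d$ is closest to the observed fraction of differences. By Hoeffding's inequality, all these fractions are within $3\sqrt{(\log L)/L}$ of their means with high probability. By (9) and Lemma 9(i), all the estimates then have error at most

$$\Delta=\kappa^{c_1}/\sqrt L$$

for a constant $c_1$. We call a half *accurate* when its estimates have this precision.

Fix an even integer $s\ge\max(138,12(c_1+6))$, and put $k_*=\lfloor L^{1/20}\rfloor$. Condition on a tree satisfying Lemma 9 for this $s$. By parts (ii) and (iii), the $s$th ancestor of a node $k>\kappa$, if it exists, has height at most $7k^{-1/3}$. Whenever Lemma 11(b) applies to such a node, its bound is

$$O(k^{-s/6}).\tag{11}$$

*Step 1: discarding leaves.* Fix an internal node $v$ with leaf set $U$, and measure depth in edges from $v$. Let $\mathcal K$ consist of the internal nodes of $\tau_v$ that have depth less than $s$ or index at most $k_*$. This set is closed under taking ancestors within $\tau_v$.

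For $u\in\mathcal K$, let $i_u<j_u$ be the smallest leaves of its two child subtrees. Let $W$ be the set of all these leaves, and let $\tau^W$ be the tree they induce. Its internal nodes are exactly $\mathcal K$. It is determined by the triples $(i_u,j_u,h_u)$: in order of increasing height, join the components that contain $i_u$ and $j_u$.

Apply Lemma 11 to $\tau_v$ with $B=U\setminus W$. If $\mathcal D$ meets $B$, it contains an internal node $u\notin\mathcal K$ whose parent is in $\mathcal K$. Such a node has depth at least $s$ and index $k>k_*$, so (11) applies to it.

We sum over these nodes and over the $L$ sites. This bounds the total variation distance $e_v$ between two laws of $(\sigma_v,\mathcal Y(U))$. The first is the true law. In the second, $\mathcal Y(U)$ has its true law and $\sigma_v$ is drawn from $m(\cdot\mid\tau^W)$. A node of index $k$ has fewer than $k$ ancestors, so

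$$\sum_ve_v\le CL\sum_{k>k_*}k^{1-s/6}\le CLk_*^{-21}=o(1).$$

The set on which the first law exceeds twice the second has probability at most $2e_v$ under the first. Hence, with high probability,

$$m(\sigma_v\mid\tau_v)\le2\,m(\sigma_v\mid\tau^W)\quad\text{for all }v.\tag{12}$$

*Step 2: a list of approximations.* From the height estimates of one half, build the single-linkage tree on $U$, breaking ties by a fixed rule. Put $\Delta'=\kappa^{-6}/\sqrt L$. Form a list of trees by making the following choices in all possible ways.

1. Choose $0\le q<|U|$, and take the triples of the $q$ highest merges of the single-linkage tree.
2. To each of the highest $\min(q,\kappa)$ heights, add an integer multiple of $\Delta'$ of absolute value at most $\Delta+\Delta'$.
3. Supply fewer than $2^s$ further triples with grid heights. Each replaces any earlier triple with the same pair of leaves.

Keep the outcomes that encode trees with positive branch lengths. The list depends only on that half of $\mathcal Y(U)$. Since $\kappa\log\kappa=o(\log L)$, its size is at most

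$$N=n\,(2\kappa^{c_1+6}+3)^\kappa\,(n^2J+1)^{2^s}\le L^C.$$

Suppose the half is accurate. By Lemma 9(i), each height of index at most $k_*$ differs from every other height by at least $k_*^{-4}/2>2\Delta$. At the midpoints of these gaps, thresholding the estimates and thresholding the true heights give the same graph. Single linkage therefore recovers the pairs $(i_u,j_u)$ of all nodes of $\tau_v$ with index at most $k_*$, and it recovers their heights within $\Delta$.

Consequently, the list contains a tree $\tau^\dagger$ with the topology of $\tau^W$ and with exact heights at depths less than $s$. At each remaining node, of index $k\le k_*$, the height error is at most $\Delta_k$. Here $\Delta_k=\Delta'$ for $k\le\kappa$, and $\Delta_k=\Delta$ otherwise. Choose $\tau^\dagger$ as a function of $T$ and this half. Given $T$, it is independent of the other half.

*Step 3: the effect of the height errors.* Consider one site. Transform $\tau^W$ into $\tau^\dagger$ by moving one node at a time. Moving a node $u$ of index $k$ changes three branches. Since $\Delta k_*^4=o(1)$, their lengths stay above $\bar k^{-4}/4$ throughout.

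By (9), the move multiplies the probability of a configuration $\omega$ by a factor $r_k(\omega)$ with

$$|\log r_k|\le\epsilon_k:=C\bar k^4\Delta_k.$$

This factor depends only on the states in the set $B$ formed by $u$, its parent and its children. Also $\sum_k\epsilon_k\le Ck_*^5\Delta=o(1)$. The laws on all intermediate trees are therefore within a factor $2$ of one another.

The move changes the log conditional probability of the root state by

$$Z_k=\log\frac{\mathbb E[r_k\mid\omega_v,\omega_W]}{\mathbb E[r_k\mid\omega_W]},$$

with expectations taken on the tree before the move. Thus $|Z_k|\le C\epsilon_kV_k$, where $V_k\le1$ is the total variation distance between the laws of $\omega_B$ given $(\omega_v,\omega_W)$ and given $\omega_W$.

The mean of $V_k$ is the distance in Lemma 11(a). If $\mathcal D$ meets $B$, it contains the parent of $u$. For $k>\kappa$, the $s$ nearest ancestors of $u$ have heights at most $8k^{-1/3}$ in every intermediate tree. Hence $\mathbb EV_k^2\le\mathbb EV_k\le Ck^{-s/6}$.

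Let $Z=\sum_kZ_k$. Under the law on $\tau^W$, Minkowski's inequality gives

$$\|Z\|_2\le C\kappa^5\Delta'+C\Delta\sum_{k>\kappa}k^{4-s/12}\le\frac C{\kappa\sqrt L}\le\frac1{\sqrt L}.$$

We also have $|Z|\le1$. Moreover $\mathbb Ee^Z=1$, because $e^Z$ is the ratio of the conditional root probabilities on $\tau^\dagger$ and $\tau^W$. Since $e^z+e^{-z}\le2+2z^2$ on $[-1,1]$, it follows that $\mathbb Ee^{-Z}\le1+2/L$.

Let $m_H$ be the factor of $m$ contributed by a half $H$. Let $\tau_H^\dagger$ be the tree chosen from the opposite half. Given that the opposite half is accurate, independence of sites yields

$$\mathbb E\,\frac{m_H(\sigma_v\mid\tau^W)}{m_H(\sigma_v\mid\tau_H^\dagger)}\le(1+2/L)^L\le e^2.$$

There are fewer than $2L$ pairs $(v,H)$. By Markov's inequality, all these ratios are at most $L^2$ with high probability.

*Step 4: the predictors.* For $a=(U,h)$, define

$$Q_a(\sigma)=\prod_H\Big(\frac1N\sum_\tau m_H(\sigma\mid\tau)\Big),$$

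where the sum runs over the list built on $U$ from the half opposite to $H$. This is a subprobability distribution that depends on the data only through $\mathcal Y(U)$. Equation (12) and Step 3 give (3) with $M=2L^4N^2$. $\square$

*Proof of Theorem 6.* The list $\mathcal C$ has at most $n+1+n(L+1)^2L^{c_0}$ members and can be enumerated in polynomial time. There are at most $|\mathcal C|J$ dated clades to process. Each has at most $|\mathcal C|J^2$ decompositions, and each decomposition contributes at most $K^2$ pairs of particles. The output step needs at most $(J+1)K$ likelihood evaluations. This proves (a) for large $c$.

By Lemmas 10 and 12, $\mathbb P'(\mathcal G^c)=o(1)$ with $M\le L^C$. Propositions 5 and 8 then bound both errors in (b) by

$$8L^{3/2}\sqrt{L^C/K}+o(1)+16\nu L^{-4}.$$

Take $c\ge C+4$, and let $\varepsilon>0$. There is $L_0$ such that this bound is below $\varepsilon$ whenever $L_0\le L\le K^{1/c}$ and $n\log n\le L$.

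For $L<L_0$ there are only finitely many choices of $n$, $L$ and the alignment. In each case $|\phi\gamma|\le p\le1$. The proof of Proposition 2 therefore gives errors $O(K^{-1/2})$, uniformly in $\phi$. Both suprema in (b) have upper limit at most $\varepsilon$, and $\varepsilon$ was arbitrary. $\square$
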